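# The Price of Non-Gaussian Coefficients for Balancing Prediction Intervals in Isotropic Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-calibrated balancing (Yang et al., 2026) gives a prediction interval for a counterfactual mean when the random regression coefficients are Gaussian, or when no single coefficient matters. We determine how much that interval must be enlarged to keep its level under every standardised i.i.d. coefficient law. We assume isotropic Gaussian covariates, dimension $p$ proportional to the sample sizes, Gaussian noise, and known variance components and risk.

Suppose one covariate is shifted and is the only one to carry a nonvanishing share of the risk. Then every valid prediction set adds expected relative length at least $p^{-\theta/2-o(1)}$ when the coefficients are in fact Gaussian, for an explicit $\theta\in(0,1]$. A data-driven critical value comes arbitrarily close to this exponent.

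For a diverging shift, let $c$ be the fraction that risk-optimal ridge balancing removes. These weights have $\theta=1$ if $c\ge1/2$, and otherwise
$$
\theta=\log\frac{\sqrt{1-c^2}+c}{\sqrt{1-c^2}-c}\Big/\log\frac{1+\sqrt{1-c^2}}{c}<1 .
$$
In the second case, restoring $\theta=1$ within the class of weights above multiplies the risk by at least $1/\{4c(1-c)\}$, and this factor is attained.

## 1 Introduction

Balancing weights carry outcome information from a source population to a target population (Hainmueller, 2012; Athey et al., 2018). With about as many covariates as observations, accurate weights leave part of the covariate shift uncorrected. An interval for the target mean must then account for the remaining bias.

Yang, Lei, Chen and Du (2026) do so by treating the regression coefficients as random. Their risk-calibrated balancing (RCB) interval is the estimate plus or minus a normal quantile times the square root of the prediction risk. Their Theorem 3 justifies it for Gaussian coefficients. Their Theorem B.1 allows other laws under an envelope condition, which says that each covariate carries a vanishing share of the risk. That condition fails when treatment depends strongly on one covariate. Ridge augmentation removes only a fraction of such a shift, so the law of one coefficient enters the prediction error.

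If the coefficients are i.i.d., one can try to learn their law and correct the interval. There are two obstacles. *First*, the regression may blur each coefficient with more noise than the prediction error does, so the correction requires deconvolution. *Second*, no smoothness of the law is available. Apart from two moments, we know only that it is a probability measure.

We find the exact polynomial order of the smallest possible correction in the isotropic Gaussian design.

### 1.1 Contribution

Results (a)–(c) assume proportional dimensions, Gaussian noise, and known variance components and risk.

(a) **A lower bound for all prediction sets.** Let one shifted covariate carry a share $b$ of the risk, and let every other covariate carry a vanishing share. Let $c$ be the fraction of a Gaussian coefficient's variance explained by the data. Theorem 1 shows that validity for all coefficient laws costs a relative enlargement of at least $p^{-\theta(b,c)/2-o(1)}$ at the Gaussian law. The weights may be covariate-adaptive.

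(b) **A matching interval.** Theorem 3 attains every exponent below $\theta(b,c)$ by checking $O(\log p)$ empirical moments. It allows any shift direction, with $b$ bounding the total share of the non-negligible covariates. It needs no coefficient moments beyond the second.

(c) **A phase transition and a risk–calibration frontier.** For a diverging shift in one covariate, uniform-base RCB at its optimal penalty has the parametric exponent exactly when it removes at least half of the shift (Corollary 1). Theorem 2 gives the smallest risk at each share $b\le1-c$ among the weights in (a).

(d) **A sharp stability inequality.** Proposition 1 and Corollary 2 give the exact Hölder exponent, at the normal law, for undoing part of a Gaussian smoothing of a standardised probability measure. They do not involve the regression model.

### 1.2 Related work

Coverage averaged over random coefficients is empirical Bayes coverage (Morris, 1983). The closest work is Armstrong et al. (2022), on normal means. They show that the nominal 95% Gaussian interval can cover with probability as low as 74%, and they enlarge its critical value using the second and fourth moments of the prior. We ask how quickly an enlargement can vanish when all the data may be used.

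Recent work also studies coverage rates in sequence models. Xie (2026) obtains logarithmic limits for coverage conditional on a unit's own observation. Kim and Sen (2026) estimate marginal coverage sets when the prior is itself a Gaussian mixture. Ling et al. (2026) use an oscillating perturbation of a normal prior to limit the estimation of a conditional distribution function. In regression, Fan et al. (2026) study the sample complexity of learning the coefficient law. To our knowledge, none of these gives the exponent $\theta(b,c)$.

Polynomial rates for Gaussian deconvolution of sufficiently smooth targets are known (Butucea and Comte, 2009). The use of positivity to stabilise the backward heat equation goes back to John (1955). Bobkov et al. (2016) obtain logarithmic stability in the related problem of decomposing a nearly normal sum.

Our lower bound uses the two-point principle for honest intervals (Low, 1997). Its Hermite-function perturbations come from Kim (2014) and Polyanskiy and Wu (2021), and the diagonalisation at $t=c$ in Lemma A.1 is essentially that of the latter paper. We show that these perturbations give the worst exponent among all standardised laws, and we prove both bounds in the regression model.

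## 2 Predictive Setup and Honest Intervals

### 2.1 Balancing estimators and their prediction error

Let $X_0\in\mathbb R^{n_0\times p}$ and $X_1\in\mathbb R^{n_1\times p}$ hold the control and treated covariates. Let $\mathcal G_n$ be generated by $X_0$, $X_1$ and any independent auxiliary randomness. Write $\mathcal P$ for the laws on $\mathbb R$ with mean zero and variance one, and $\Phi$ for the standard normal law.

**Assumption 1 (Isotropic random-effects model).**

(a) The rows of $X_0$ are $N(0,I_p)$, the rows of $X_1$ are $N(\nu,I_p)$, and all rows are independent. Moreover, $p/n_t\to\phi_t\in(0,\infty)$ for $t=0,1$.

(b) The control outcomes are $y_0=\alpha_0\mathbf 1+X_0\beta+\epsilon_0$, where $\beta=r\xi/\sqrt p$, the $\xi_j$ are i.i.d. from some $G\in\mathcal P$, and $\epsilon_0\sim N(0,\sigma_0^2I)$. The constants $r,\sigma_0>0$ are fixed, and $\xi$, $\epsilon_0$ and $\mathcal G_n$ are independent.

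The counterfactual mean is $\mu=\alpha_0+\nu^\top\beta$. For $\mathcal G_n$-measurable weights $\gamma$ summing to one, put $d=X_0^\top\gamma-\nu$. The conditional prediction risk of Yang et al. is
$$
R_n=r^2\|d\|^2/p+\sigma_0^2\|\gamma\|^2 .
$$
Given $\mathcal G_n$, the standardised error is
$$
T=\frac{\gamma^\top y_0-\mu}{\sqrt{R_n}}=\sum_{j=1}^pa_j\xi_j+a_0Z,\qquad 
a_j=\frac{rd_j}{\sqrt{pR_n}},\qquad a_0=\frac{\sigma_0\|\gamma\|}{\sqrt{R_n}},
$$
where $Z$ is an independent standard normal variable and $\sum_{j\ge0}a_j^2=1$. Fix $\alpha\in(0,1)$ and let $z$ be the $1-\alpha/2$ normal quantile. The interval
$$
I_n=[\gamma^\top y_0\pm z\sqrt{R_n}]
$$
has conditional coverage exactly $1-\alpha$ when $G=\Phi$.

### 2.2 Honesty and enlargement

A prediction set $C_n\subset\mathbb R$ may depend measurably on $\mathcal G_n$, $y_0$ and an independent random seed. It may use $(\alpha_0,\nu,r,\sigma_0)$, but not $G$. We call a sequence of sets *honest* if
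$$
\inf_{G\in\mathcal P}\mathbb P\big\{\mathbb P_G(\mu\in C_n\mid\mathcal G_n)\ge1-\alpha\big\}\to1 .
$$
Its *enlargement* is
$$
\mathcal E(C_n)=\mathbb E_\Phi\big[\,|C_n\setminus I_n|/\sqrt{R_n}\,\big],
$$
where $|\cdot|$ is Lebesgue measure. For a set containing $I_n$, this is its expected relative excess length when the Gaussian model is correct.

### 2.3 Two variance fractions

The first fraction, $b\in(0,1)$, describes the weights.

**Assumption 2 (Localised share of the risk).**

(a) There are $\mathcal G_n$-measurable sets $\mathcal L_n\subset\{1,\dots,p\}$ and a constant $a_*>0$ such that
$$
\sum_{j\in\mathcal L_n}a_j^2\le b+o_{\mathbb P}(1),\qquad \max_{j\ge1,\ j\notin\mathcal L_n}|a_j|=o_{\mathbb P}(1),\qquad \mathbb P(a_0\ge a_*)\to1 .
$$

(b) In addition, $\nu=\|\nu\|e_1\ne0$, $\mathcal L_n=\{1\}$, $a_1^2\to b$ in probability, and $pR_n/\|\nu\|^2=O_{\mathbb P}(1)$.

The envelope condition of Yang et al. corresponds to an empty $\mathcal L_n$.

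The second fraction describes the data. Let $X_0^c$ be the centred control design, and put
$$
S_0^c=(X_0^c)^\top X_0^c/n_0,\qquad M_\lambda^c=(S_0^c+\lambda I)^{-1},\qquad P_\lambda=S_0^cM_\lambda^c .
$$
By the Marchenko–Pastur theorem, $\operatorname{tr}(P_\lambda)/p\to w(\lambda)$ in probability, with or without centring. Here $w=w(\lambda)$ is the root in $(0,\min\{1,1/\phi_0\})$ of
$$
\lambda w=(1-w)(1-\phi_0w).\tag{1}
$$
Define $\lambda_*=\phi_0\sigma_0^2/r^2$ and $c=w(\lambda_*)$. Under Gaussian coefficients, the posterior variance of $\xi_1$ tends to $1-c$.

## 3 Limits of Calibration

### 3.1 A lower bound for every honest set

For $c\in(0,1)$ and $t\in[c,1)$, put
$$
s=\sqrt{1-c^2},\qquad q_t=\frac{s-(1-t)}{s+(1-t)} .
$$
Then $q_t$ increases in $t$, and $q_c=c/(1+s)=(1-s)/c$. Define the continuous function
$$
\theta(b,c)=\begin{cases}1,&b\le c,\\ \log q_b/\log q_c,&b>c.\end{cases}\tag{2}
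$$

**Theorem 1 (Unavoidable enlargement).** *Under Assumptions 1 and 2(a)–(b), every honest sequence satisfies*
$$
\mathcal E(C_n)\ge p^{-\theta(b,c)/2-o(1)} .
$$
*For any fixed $\varepsilon>0$, this remains true if honesty is required only over symmetric $G\in\mathcal P$ with $|dG/d\Phi-1|\le\varepsilon$.*

The hard laws have Gaussian tails, so stronger moment conditions do not help. The theorem also bounds coverage error. If the level in the definition of honesty is relaxed to $1-\alpha-\delta_n$, the proof gives $\mathcal E(C_n)+\delta_n\ge p^{-\theta(b,c)/2-o(1)}$.

### 3.2 Calibration regimes for ridge balancing

Let $\bar x_0$ and $\bar x_1$ be the sample covariate means. For $\lambda,\kappa>0$, consider
$$
\gamma(\lambda,\kappa)=\frac{\mathbf 1}{n_0}+\frac{\kappa}{n_0}X_0^cM_\lambda^c(\bar x_1-\bar x_0).
$$
Taking $\kappa=1$ gives RCB with uniform base weights. We now let $\|\nu\|\to\infty$. This covers the extrapolation regimes $\|\nu\|^2\asymp n_0^{1-\eta}$, $\eta<1$, of Yang et al.

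**Corollary 1 (Transition at half of the shift).** *Suppose Assumption 1 holds and $\|\nu\|\to\infty$. The weights $\gamma(\lambda,1)$ remove a limiting fraction $w=w(\lambda)$ of the shift along $\nu$. They satisfy Assumption 2(a) with*
$$
b(\lambda)=\frac{(1-w)^2(1-\phi_0w^2)}{(1-w)^2+\lambda_*w^2},
$$
*and also Assumption 2(b) if $\nu=\|\nu\|e_1$. Moreover:*

*(a) The limiting scaled risk is minimised at $\lambda_*$, where $b=1-c$.*

*(b) At $\lambda_*$, we have $\theta=1$ if and only if $c\ge1/2$, that is, $\phi_0(\sigma_0^2/r^2+1/2)\le1$. Otherwise*
$$
\theta=\log\frac{s+c}{s-c}\Big/\log\frac{1+s}{c}.
$$

*(c) If $\phi_0\ge3$, then $\theta\{b(\lambda),c\}<1$ for every $\lambda>0$.*

### 3.3 The risk–calibration frontier

Balancing the shifted covariate more closely lowers $b$ and makes calibration easier. The next result gives the exact cost in risk. Put $R_n^*=(1-c)r^2\|\nu\|^2/p$.

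**Theorem 2 (Risk at a given share).** *Suppose Assumption 1 holds, $\nu=\|\nu\|e_1$ and $\|\nu\|\to\infty$. All weights satisfying Assumption 2(a)–(b) obey*
$$
R_n/R_n^*\ge\big\{\sqrt{b(1-c)}+\sqrt{(1-b)c}\big\}^{-2}-o_{\mathbb P}(1).
$$
*For each $b\in(0,1-c]$, equality is attained by $\gamma(\lambda_*,\kappa)$ for some $\kappa\in[1,1/c)$. If $c<1/2$, the smallest limiting risk ratio among these weights with $\theta(b,c)=1$ is $1/\{4c(1-c)\}$. It is attained at $\kappa=1/(2c)$, which removes half of the shift.*

Table 1 evaluates these formulas at variance components and aspect ratios used in the simulations of Yang et al.

**Table 1.** Exponents at the optimal penalty, for $r^2=1$ and $\sigma_0^2=1/2$.

| $\phi_0$ | 0.75 | 1.25 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Fraction removed, $c$ | 0.596 | 0.427 | 0.293 | 0.127 | 0.065 |
| Rate exponent, $\theta/2$ | 0.500 | 0.343 | 0.167 | 0.047 | 0.019 |
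| Risk factor needed for $\theta=1$ | 1 | 1.02 | 1.21 | 2.25 | 4.10 |

## 4 Stability and Calibrated Prediction Intervals

### 4.1 Stability at the normal law

For $G\in\mathcal P$, let $\widehat G$ be its characteristic function, and let $G_t$ be the law of $\sqrt t\,\xi_1+\sqrt{1-t}\,Z$. Calibration amounts to learning $G_b$ from a sample of size $p$ from $G_c$.

Let $H_k$ be the orthonormal Hermite polynomials for $\Phi$. With $\rho=\{(1+c)/(1-c)\}^{1/4}$, define
$$
\psi_k(y)=\sqrt\rho\,H_k(\rho y)e^{-(\rho^2-1)y^2/4},\qquad \Psi_k(G)=\int\psi_k\,d(G_c-\Phi).
$$
The $\psi_k$ are bounded and orthonormal in $L^2(\Phi)$.

**Proposition 1 (Stability from finitely many moments).** *Fix $b,c\in(0,1)$ and $0<\vartheta<\theta(b,c)$. There is a constant $C$ with the following property. If $m\ge1$, $B\ge1$, and $G\in\mathcal P$ satisfies $\max_{k\le2m+4}|\Psi_k(G)|\le Bq_c^m$, then*
$$
\big|\widehat G(\omega)e^{\omega^2/2}-1\big|\le CBq_c^{m\vartheta}\big(e^{\omega^2/(2b)}-1\big)\qquad\text{for all }\omega\in\mathbb R .
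$$

Write $d_K$ for Kolmogorov distance and $d_H$ for the $L^2$ distance between square roots of densities.

**Corollary 2 (Sharp Hölder exponent).** *For $b,c\in(0,1)$, as $\varepsilon\downarrow0$,*
$$
\sup\{d_K(G_b,\Phi):G\in\mathcal P,\ d_H(G_c,\Phi)\le\varepsilon\}=\varepsilon^{\theta(b,c)+o(1)} .
$$

For $b>c$, the usual Fourier cutoff uses only $|\widehat G|\le1$ and gives the exponent $c(1-b)/\{b(1-c)\}$. At $b=1-c$ and small $c$, that exponent is about $c^2$, whereas $\theta$ is about $2c/\log(2/c)$.

### 4.2 An interval attaining the exponent

The procedure turns the ridge estimate into an approximate sample from $G_{\underline c}$, for a constant $\underline c$ just below $c$. It then checks the hypothesis of Proposition 1.

**Algorithm 1 (Calibrated balancing interval).**

*Input:* $(X_0,y_0)$, $\gamma$, $R_n$, $r$, $\sigma_0$, and constants $\underline c$ and $\vartheta$. The functions $\psi_k$ and the number $q=q_c$ are formed with $\underline c$ in place of $c$.

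1. Set $\lambda_n=p\sigma_0^2/(n_0r^2)$, $\widehat c=\operatorname{tr}(P_{\lambda_n})/p$ and $\widehat\xi=\sqrt p\,M^c_{\lambda_n}(X_0^c)^\top y_0/(rn_0)$.
2. Go to step 5 if $\widehat c\le\underline c$, or if the sample variance of $y_0$ differs from $r^2+\sigma_0^2$ by more than $p^{-1/2}\log p$.
3. Draw $Z'\sim N(0,I_p)$ and set $Y=\sqrt{\underline c}\,\widehat\xi/\widehat c+\sqrt{1-\underline c/\widehat c}\,Z'$. Let $m$ be the least integer with $q^m\le p^{-1/2}$.
4. *Accept*, and return $[\gamma^\top y_0\pm(z+p^{-\vartheta/2})\sqrt{R_n}]$, if
$$
\max_{k\le2m+5}\frac1p\sum_j\psi_k(Y_j)^2\le\log^4p,\qquad 
\max_{k\le2m+4}\Big|\frac1p\sum_j\psi_k(Y_j)-\int\psi_k\,d\Phi\Big|\le\frac{\log^5p}{\sqrt p}.
$$
5. Otherwise return $[\gamma^\top y_0\pm\sqrt{2R_n/\alpha}]$.

**Theorem 3 (Attainability).** *Suppose Assumptions 1 and 2(a) hold. Fix $0<\vartheta<\theta(b,c)$, and choose $\underline c\in(0,c)$ with $\theta(b,\underline c)>\vartheta$. Then the intervals of Algorithm 1 are honest, and $\mathcal E(C_n)\le3p^{-\vartheta/2}$ for all large $p$.*

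Thus the exponent in Theorem 1 is exact. For the weights in Corollary 1, a shift in one covariate gives the worst exponent among all directions.

## 5 Discussion

In the isotropic model, the Gaussian and envelope conditions on the coefficients can both be removed at a vanishing cost, and (2) gives its exact exponent. The weights with the smallest risk are hard to calibrate precisely when they leave more than half of the shift uncorrected.

The lower bound covers every construction, including those that estimate the variance components or select a penalty. The upper bound assumes known variance components and risk, and its thresholds are chosen for the proof rather than for small samples. Our criterion counts what is added to $I_n$. We do not determine the best net length of sets that also delete parts of $I_n$, or the exponent for correlated designs.

# Appendices

**Organisation.** Appendix A proves Proposition 1. Appendix B proves Theorem 1 and Corollary 2. Appendix C proves Theorem 3. Appendix D proves Corollary 1 and Theorem 2.

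**Notation.** The standard normal density is $\varphi$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Phi)$. For matrices, $\|\cdot\|$ is the operator norm. Constants $C$ may change between lines and do not depend on $p$, $m$, $B$ or $G$.

Put $\mathsf T_tf(y)=\mathbb Ef(\sqrt t\,y+\sqrt{1-t}\,Z)$. This operator is self-adjoint on $L^2(\Phi)$, and $\mathsf T_tH_k=t^{k/2}H_k$. If $dG=(1+g)\,d\Phi$, then $dG_t=(1+\mathsf T_tg)\,d\Phi$.

## A Hermite Functions and Stability

### A.1 Smoothing identities

Fix $c\in(0,1)$ and define $h_k(x)=H_k(x\sqrt{2/s})e^{-x^2/(2s)}$. These functions form an orthogonal basis of $L^2(dx)$ with $\int h_k^2\,dx=\sqrt{\pi s}$. They satisfy $|h_k|\le1$ (Indritz, 1961), and
$$
xh_k=\sqrt{s/2}\,\big(\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}\big),\tag{A.1}
$$
$$
\sum_kh_k(x)\frac{\zeta^k}{\sqrt{k!}}=\exp\Big\{\zeta x\sqrt{2/s}-\frac{\zeta^2}2-\frac{x^2}{2s}\Big\}.\tag{A.2}
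$$
For $X\sim N(x,v)$ and $a\in\mathbb C$, completing the square gives
$$
\mathbb Ee^{aX-X^2/(2s)}=\sqrt{\frac s{s+v}}\exp\frac{sva^2+2sax-x^2}{2(s+v)}.\tag{A.3}
$$

**Lemma A.1 (Smoothed Hermite functions).** *For $t\in[c,1)$, put $\rho_t^2=2st/\{s^2-(1-t)^2\}$. Then*
$$
\mathsf T_th_k(y)=\sqrt{\frac s{s+1-t}}\;q_t^{k/2}H_k(\rho_ty)\exp\Big\{-\frac{ty^2}{2(s+1-t)}\Big\}.\tag{A.4}
$$
*For positive constants $A,A'$ depending only on $c$,*
$$
\mathsf T_ch_k=Aq_c^{k/2}\psi_k,\qquad \mathsf T_c\psi_k=A'q_c^{k/2}h_k/\varphi.\tag{A.5}
$$
*The function $\psi_k$ and its first two derivatives are bounded by $Cq_c^{-k/2}$. Also, $\psi_k'$ is a combination of $\psi_{k-1}$ and $\psi_{k+1}$ with coefficients $O(\sqrt{k+1})$.*

*Proof.* Apply (A.3) to (A.2) with $X\sim N(\sqrt t\,y,1-t)$. The terms in the exponent that involve $\zeta$ are $\sqrt{q_t}\,\zeta\rho_ty-q_t\zeta^2/2$. Comparing coefficients gives (A.4).

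Since $s^2-(1-c)^2=2c(1-c)$, we have $\rho_c=\rho$ and $c/(s+1-c)=(\rho^2-1)/2$. This gives the first identity in (A.5). Self-adjointness then yields
$$
\int h_j\,\varphi\,\mathsf T_c\psi_k\,dx=Aq_c^{k/2}\mathbf 1\{j=k\},
$$
and completeness of the $h_j$ gives the second.

The uniform bounds hold because $\mathsf T_ch_k$ is a Gaussian smoothing of a function bounded by one. The last claim follows from $H_k'=\sqrt kH_{k-1}$ and the Hermite recurrence. ∎

### A.2 Proof of Proposition 1

Choose $t\in(\max\{b,c\},1)$ with $\theta(t,c)>\vartheta$. Write $\Lambda f=\int(f/\varphi)\,d(G-\Phi)$. By (A.5), the hypothesis gives
$$
|\Lambda h_k|\le CBq_c^{m-k/2},\qquad k\le2m+4.\tag{A.6}
$$
Let $V_K$ be the span of $h_0,\dots,h_K$. It consists of the polynomials of degree at most $K$, multiplied by $e^{-x^2/(2s)}$. Put $\pi_j=4^{-j}\binom{2j}j\in[(2j+1)^{-1},1]$.

**Step 1: Positivity controls absolute values.** Let $u_j(x)=H_j(x/\sqrt s)e^{-x^2/(4s)}$. Then $u_j^2\in V_{2j}$ and $\int u_j^2\,dx=\sqrt{2\pi s}$. Since $|h_k|\le1$, the coefficients of $u_j^2$ in the basis $(h_k)$ are at most $\sqrt2$ in absolute value. Hence (A.6) gives
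$$
\int (u_j^2/\varphi)\,d(G+\Phi)\le CBm,\qquad j\le m+2 .
$$

Mehler's formula states that, for $|\zeta|<1$,
$$
\sum_jH_j(x)H_j(y)\zeta^j=(1-\zeta^2)^{-1/2}\exp\frac{2\zeta xy-\zeta^2(x^2+y^2)}{2(1-\zeta^2)}.
$$
Use it first at $(x/\sqrt s,x/\sqrt s)$. Use it again at $(x\sqrt{2/s},0)$, with $\zeta^2$ replaced by $-\zeta$ and $H_{2j}(0)=(-1)^j\sqrt{\pi_j}$. Comparing the results gives
$$
\sum_j\sqrt{\pi_j}\,h_{2j}\zeta^j=(1-\zeta)^{1/2}\sum_ju_j^2\zeta^j .
$$
The coefficients of $(1-\zeta)^{1/2}$ are bounded by one, so $|h_{2j}|\le\sqrt{2j+1}\sum_{i\le j}u_i^2$.

For odd indices, (A.1) and induction give $|h_{2j+1}|\le C|x|\sum_{i\le j}|h_{2i}|$. The recurrence for $u_i$ gives $|x|u_i^2\le\sqrt{i+1}\,(u_{i-1}^2+u_i^2+u_{i+1}^2)$. Therefore $|h_k|\le Cm^C\sum_{i\le m+2}u_i^2$ for $k\le2m+3$. Because $G$ is nonnegative,
$$
\int(|h_k|/\varphi)\,d(G+\Phi)\le CBm^C,\qquad k\le2m+3.\tag{A.7}
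$$

**Step 2: A taper and its coefficients.** Let $\chi(x)$ be the probability that a Poisson variable with mean $(1/s-1)x^2/2$ is at most $m$. Then $0\le\chi\le1$ and $\chi\varphi\in V_{2m}$. Termwise integration and $1-s<q_c$ give
$$
\int x^2(1-\chi)\,d\Phi=s^{3/2}\sum_{j>m}(2j+1)\pi_j(1-s)^j\le Cq_c^m.\tag{A.8}
$$
Define
$$
F_\omega(x)=x^2\chi(x)\varphi(x)e^{i\omega x},\qquad f_k(\omega)=(\pi s)^{-1/2}\int F_\omega h_k\,dx,\qquad W(\omega)=e^{(1/t-1)\omega^2/2}.
$$
We claim that
$$
|f_k(\omega)|\le Cm^Cq_t^{k/2}W(\omega),\qquad k\le2m+3.\tag{A.9}
$$
By (A.2) and (A.3),
$$
\sum_k\mathbb E\{h_k(Z)e^{i\omega Z}\}\frac{\zeta^k}{\sqrt{k!}}=\sqrt{\frac s{1+s}}\exp\frac{(1-s)\zeta^2+2i\sqrt{2s}\,\zeta\omega-s\omega^2}{2(1+s)} .
$$
The modulus of the right side is at most $e^{q_t|\zeta|^2/2}W(\omega)$. For the real part of $\zeta$, this uses $(1+s)q_t\ge c\ge1-s$. For the imaginary part, it follows from the arithmetic–geometric mean inequality and the identity
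$$
\{1-s+(1+s)q_t\}\{s+(1+s)(1/t-1)\}=\frac{2st}{s+1-t}\cdot\frac{s+1-t}t=2s .
$$
Cauchy's estimate on $|\zeta|^2=(k+1)/q_t$ now gives
$$
|\mathbb E\{h_k(Z)e^{i\omega Z}\}|\le C(k+1)^{1/4}q_t^{k/2}W(\omega).
$$
Two applications of (A.1) insert the factor $x^2$. By (A.8), inserting $\chi$ costs at most $Cq_c^m\le Cq_t^{k/2}$. This proves (A.9).

**Step 3: The truncation error.** Put $K=2m+2$ and $E_\omega=F_\omega-\sum_{k\le K}f_k(\omega)h_k$. Since $F_0\in V_K$, we have $E_0=0$. Differentiate in $\omega$ and apply (A.1). The interior terms cancel, leaving
$$
\partial_\omega E_\omega=ixE_\omega+i\sqrt{s(K+1)/2}\,\{f_K(\omega)h_{K+1}-f_{K+1}(\omega)h_K\}.
$$
Multiplying by $e^{-i\omega x}$, integrating in $\omega$ and using (A.9) gives, for every $x$,
$$
|E_\omega|\le Cm^Cq_t^m|\omega|W(\omega)(|h_K|+|h_{K+1}|).
$$
Bound $\Lambda E_\omega$ by (A.7). Bound the finite sum by (A.6), (A.9) and $q_c\le q_t$. The result is
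$$
|\Lambda F_\omega|\le CBm^Cq_t^m(1+|\omega|)W(\omega).\tag{A.10}
$$

**Step 4: Removing the taper.** The laws $G$ and $\Phi$ have the same second moment. Hence
$$
\int x^2(1-\chi)\,dG=\int x^2(1-\chi)\,d\Phi-\Lambda F_0\le CBm^Cq_t^m .
$$
Since $1-\chi\ge0$, the second derivative of $D(\omega)=\widehat G(\omega)-e^{-\omega^2/2}$ also obeys the bound in (A.10). As $D(0)=D'(0)=0$,
$$
|D(\omega)|e^{\omega^2/2}\le CBm^Cq_t^m\,\omega^2(1+|\omega|)e^{\omega^2/(2t)} .
$$
Finally, $m^Cq_t^m\le Cq_c^{m\vartheta}$ because $\theta(t,c)>\vartheta$. Also $\omega^2(1+|\omega|)e^{\omega^2/(2t)}\le C(e^{\omega^2/(2b)}-1)$ because $t>b$. ∎

## B Proofs of the Lower Bounds

### B.1 Hidden undercoverage

**Lemma B.1 (Hard perturbations).** *Fix $b,c\in(0,1)$ and $\vartheta>\theta(b,c)$. There is a neighbourhood $U$ of $b$ such that, for all large $p$, there are a number $\Delta_p\ge\max\{p^{-\vartheta/2},p^{-1/2}/C\}$ and a finite nonempty family $\mathcal F_p$ of even functions with the following properties.*

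*(a) Each $g\in\mathcal F_p$ satisfies $|g|\le1$, $\langle g,H_k\rangle=0$ for $k\le3$, and $\|\mathsf T_cg\|^2\le C/p$.*

*(b) For each $t\in U$, at least a quarter of the $g\in\mathcal F_p$ satisfy $\int_{-z}^z\mathsf T_tg\,d\Phi\le-\Delta_p$.*

*Proof.* First suppose $b\le c$. The function $\mathsf T_b\mathbf 1_{[-z,z]}$ is even, positive and vanishes at infinity, so it is linearly independent of $H_0$ and $H_2$. There is therefore an even $g$ with $|g|\le1$, orthogonal to $H_0$ and $H_2$, such that $\int_{-z}^z\mathsf T_bg\,d\Phi<0$. This integral is continuous in $b$. Take $\mathcal F_p=\{g/\sqrt p\}$, and let $\Delta_p$ be a small multiple of $p^{-1/2}$.

Now suppose $b>c$. We may assume $\vartheta<1$. Choose a compact neighbourhood $U\subset(c,1)$ of $b$ on which $\theta(t,c)<\vartheta$. Let $N$ be the least integer with $q_c^N\le1/p$, and let $K$ range over the even integers in $[N,N+N^{3/4}]$.

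Fix bounded even functions $f_0,f_2$ with $\langle f_i,H_j\rangle=\mathbf 1\{i=j\}$ for $i,j\in\{0,2\}$. Set
$$
g_K=h_K-\langle h_K,H_0\rangle f_0-\langle h_K,H_2\rangle f_2,\qquad \mathcal F_p=\{\pm g_K/2\}.
$$
By (A.5), $\|\mathsf T_ch_K\|\le Cp^{-1/2}$. Thus $\langle h_K,H_j\rangle=c^{-j/2}\langle\mathsf T_ch_K,H_j\rangle=O(p^{-1/2})$ for $j=0,2$. This proves (a).

For (b), let $u(x)=H_K(x)e^{-x^2/4}$ and $x_t=\rho_tz$. By (A.4),
$$
\int_{-z}^z\mathsf T_th_K\,d\Phi=q_t^{K/2}\int_{-x_t}^{x_t}u\,w_t\,dx,
$$
where $w_t(x)$ is positive, even in $x$, smooth in $(t,x)$ and independent of $K$. With $\ell=\sqrt{K+1/2}$, we have
$$
u''=(x^2/4-\ell^2)u,\qquad u'(0)=0,\qquad |u(0)|\ge(K+1)^{-1/2}.
$$
Variation of constants gives
$$
u(x)=u(0)\cos\ell x+\frac1{4\ell}\int_0^x\sin\{\ell(x-y)\}\,y^2u(y)\,dy .
$$
On bounded intervals, therefore, $u=O(|u(0)|)$ and $u'(x)=-\ell u(0)\{\sin\ell x+O(1/\ell)\}$. Substitute $u=\ell^{-2}(x^2u/4-u'')$ and integrate by parts twice. Uniformly over $t\in U$,
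$$
\int_{-x_t}^{x_t}u\,w_t\,dx=\frac{2u(0)w_t(x_t)}\ell\{\sin\ell x_t+O(1/\ell)\}.
$$

As $K$ varies, $\ell x_t$ increases in steps $(1+o(1))x_t/\sqrt N$ over a range of order $N^{1/4}$. Hence $|\sin\ell x_t|\ge1/2$ for a fraction $2/3+o(1)$ of the indices. For those indices,
$$
\Big|\int_{-z}^z\mathsf T_th_K\,d\Phi\Big|\ge\frac{q_t^{K/2}}{CK}=p^{-\theta(t,c)/2+o(1)} .
$$
Passing to $g_K$ changes the integral by $O(p^{-1/2})$, and one of the two signs makes it negative. This proves (b) with $\Delta_p=p^{-\vartheta/2}$. ∎

### B.2 Proof of Theorem 1

Fix $\vartheta>\theta(b,c)$, and choose $\bar c\in(c,1)$ with $\theta(b,\bar c)<\vartheta$. Apply Lemma B.1 with $\bar c$ in place of $c$. For a small constant $\varepsilon>0$ chosen in Step 2, consider the laws $dG=(1+\varepsilon g)\,d\Phi$ with $g\in\mathcal F_p$. They are symmetric and belong to $\mathcal P$.

**Step 1: The normal interval undercovers.** Condition on $\mathcal G_n$, and replace $\xi_2,\dots,\xi_p$ in $T$ by standard normal variables, one at a time. Put $t_j=a_j^2/(a_j^2+a_0^2)$. The $j$th replacement changes the law of $a_j\xi_j+a_0Z$ by at most $\|\mathsf T_{t_j}g\|$ in total variation. The Hermite expansion of $g$ starts at degree four. Hence, when $t_j\le\bar c$,
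$$
\|\mathsf T_{t_j}g\|\le(t_j/\bar c)^2\|\mathsf T_{\bar c}g\|.
$$
By Assumption 2, these bounds sum to $o_{\mathbb P}(p^{-1/2})$, uniformly in $g$. Therefore
$$
\mathbb P_G(\mu\in I_n\mid\mathcal G_n)=1-\alpha+\varepsilon\int_{-z}^z\mathsf T_{a_1^2}g\,d\Phi+o_{\mathbb P}(p^{-1/2}).
$$

Average over $\mathcal F_p$ and use Lemma B.1(b). For some deterministic $g$, the coverage is at most $1-\alpha-\varepsilon\Delta_p/2$ with probability at least $1/5$. Fix this $g$ and put $D_n=C_n\setminus I_n$. By honesty, with probability at least $1/6$,
$$
\mathbb P_G(\mu\in D_n\mid\mathcal G_n)\ge\varepsilon\Delta_p/4.\tag{B.1}
$$
This still holds if the level is relaxed by $\delta_n\le\varepsilon\Delta_p/4$, which justifies the remark after Theorem 1.

**Step 2: Comparison with a sequence model.** Generate $G$ as follows. Include each $j\ge2$ in a set $J$ independently with probability $\varepsilon$. Draw $\xi_j$ from $(1+g)\,d\Phi$ for $j\in J$, and from $\Phi$ for the other $j\ge2$. Draw $\xi_1$ from $G$. Under the Gaussian model, let $J$ have the same law and be independent of everything else.

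Write $X_J$ for the columns of $X_0$ indexed by $J$, and put
$$
\Omega_J=\sigma_0^2I+\frac{r^2}p\sum_{j\notin J\cup\{1\}}X_{\{j\}}X_{\{j\}}^\top,\qquad B_J=\frac r{\sqrt p}\Omega_J^{-1/2}X_J .
$$
Given $(\mathcal G_n,J,\xi_1)$, observing $y_0$ is equivalent to observing $B_J\xi_J+N(0,I)$. Let $\bar v=\bar c/(1-\bar c)$ and $\mathcal B=\{\|B_J\|^2\le\bar v\}$.

We first show that $\mathcal B$ is likely. For $\Omega=\sigma_0^2I+r^2X_0X_0^\top/p$, equation (1) gives, in probability,
$$
\frac{r^2}p\operatorname{tr}\Omega^{-1}\to\frac{1-\phi_0c}{\lambda_*}=\frac c{1-c}<\bar v .
$$
By eigenvalue interlacing, $\operatorname{tr}\Omega_J^{-1}\le\operatorname{tr}\Omega^{-1}+(|J|+1)/\sigma_0^2$.

Given $J$ and $\Omega_J$, the matrix $X_J$ is standard Gaussian. For a fixed matrix $Q$, the Chevet–Gordon inequality (Gordon, 1985) and Gaussian concentration give
$$
\mathbb P\big\{\|QX_J\|>\|Q\|_F+\|Q\|(\sqrt{|J|}+x)\big\}\le e^{-x^2/2}.
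$$
Take $Q=\Omega_J^{-1/2}$ and $x=\sqrt{\varepsilon p}$. Outside an event of exponentially small probability, $|J|\le2\varepsilon p$ and
$$
\|B_J\|\le(r^2\operatorname{tr}\Omega^{-1}/p)^{1/2}+5(r/\sigma_0)\sqrt\varepsilon .
$$
Choose $\varepsilon$ so small that the limit of the right side is below $\sqrt{\bar v}$. By Markov's inequality, $\mathbb P(\mathcal B^c\mid\mathcal G_n)\le1/p$ with probability tending to one.

On $\mathcal B$, the observation can be generated from $Y_J=\sqrt{\bar c}\,\xi_J+\sqrt{1-\bar c}\,N(0,I)$ as
$$
B_JY_J/\sqrt{\bar c}+N(0,\,I-B_JB_J^\top/\bar v).
$$
Let $L$ be the likelihood ratio of $(\xi_1,y_0)$ under $G$ against $\Phi$, given $(\mathcal G_n,J)$. For a fixed integer $k\ge2$, Jensen's inequality gives, on $\mathcal B$,
$$
\mathbb E_\Phi(L^k\mid\mathcal G_n,J)\le2^k\Big\{\int(1+\mathsf T_{\bar c}g)^k\,d\Phi\Big\}^{|J|}\le2^k\big(1+2^k\|\mathsf T_{\bar c}g\|^2\big)^p\le C_k .
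$$
Here we used that $\mathsf T_{\bar c}g$ has mean zero and is bounded by one. The event $\{\mu\in D_n\}$ depends only on $(\mathcal G_n,\xi_1,y_0)$ and the random seed. By Hölder's inequality, with probability tending to one,
$$
\mathbb P_G(\mu\in D_n\mid\mathcal G_n)\le p^{-1}+C_k^{1/k}\,\mathbb P_\Phi(\mu\in D_n\mid\mathcal G_n)^{1-1/k}.\tag{B.2}
$$

**Step 3: From probability to length.** Under $\Phi$, the law of $\xi_1$ given $(\mathcal G_n,y_0)$ is normal. Its variance is at least $\{1+r^2\|X_{\{1\}}\|^2/(p\sigma_0^2)\}^{-1}$, which is the variance when the other coefficients are also given.

Now $\mu=\alpha_0+r\|\nu\|\xi_1/\sqrt p$ and $pR_n/\|\nu\|^2=O_{\mathbb P}(1)$. So the conditional density of $\mu$ is at most $K_n/\sqrt{R_n}$, for some $\mathcal G_n$-measurable $K_n=O_{\mathbb P}(1)$. Hence
$$
\mathbb P_\Phi(\mu\in D_n\mid\mathcal G_n)\le K_n\,\mathbb E_\Phi\big(|D_n|/\sqrt{R_n}\mid\mathcal G_n\big).
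$$
With probability at least $1/7$, both (B.1) and (B.2) hold and $K_n\le C$. Therefore
$$
\mathcal E(C_n)\ge\Delta_p^{k/(k-1)}/C_k' .
$$
Since $k$ can be arbitrarily large and $\vartheta$ arbitrarily close to $\theta(b,c)$, the theorem follows. ∎

### B.3 Proof of Corollary 2

For the lower bound, apply Lemma B.1 with $p$ a large multiple of $\varepsilon^{-2}$, and take $dG=(1+g)\,d\Phi$. Then $d_H(G_c,\Phi)\le\|\mathsf T_cg\|\le\varepsilon$, while $d_K(G_b,\Phi)\ge\Delta_p/2$ for a suitable $g$.

For the upper bound, let $f$ be the density of $G_c$. Write
$$
f-\varphi=(\sqrt f-\sqrt\varphi)^2+2\sqrt\varphi(\sqrt f-\sqrt\varphi).
$$
Lemma A.1 gives $|\Psi_k(G)|\le C\varepsilon^2q_c^{-k/2}+2\varepsilon$. Choose $m$ with $q_c^m\asymp\varepsilon$, so that Proposition 1 applies with bounded $B$. For each $\vartheta<\theta(b,c)$,
$$
|\widehat{G_b}(\omega)-e^{-\omega^2/2}|\le\min\big\{C\varepsilon^\vartheta(1-e^{-\omega^2/2}),\ 2e^{-(1-b)\omega^2/2}\big\}.
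$$
Fourier inversion gives
$$
d_K(F,\Phi)\le\frac1{2\pi}\int|\widehat F(\omega)-e^{-\omega^2/2}|\,\frac{d\omega}{|\omega|}\tag{B.3}
$$
for any continuous law $F$. Thus $d_K(G_b,\Phi)\le C\varepsilon^\vartheta\log(1/\varepsilon)$. ∎

## C Proof of Theorem 3

In this appendix, $\psi_k$, $\Psi_k$ and $q$ are formed with $\underline c$. Put $\tau=p^{-1/2}\log p$.

**Step 1: Coupling with an i.i.d. sample.** Replacing one row of $X_0$ changes $S_0^c$ by a matrix of rank at most two. It therefore changes $\operatorname{tr}P_{\lambda_n}$ by at most two. The bounded-differences inequality gives $\mathbb P(\widehat c\le\underline c)\le1/p$ for large $p$.

Given $\xi$, the entries of $y_0$ are i.i.d. normal with variance $r^2\|\xi\|^2/p+\sigma_0^2$. By chi-squared concentration, the variance check is passed with probability $1-O(1/p)$ under $\Phi$. Under any $G$, outside an event of probability $O(1/p)$, passing it implies
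$$
\big|\|\xi\|^2/p-1\big|\le C\tau.\tag{C.1}
$$

Condition on $\xi$ and on the eigenvalues of $S_0^c$, with $\widehat c>\underline c$. The eigenvectors are Haar distributed. Write $P=P_{\lambda_n}$. Given the design as well, $\widehat\xi\sim N(P\xi,P-P^2)$. Thus $Y\sim N(Q\xi,\Gamma)$, where
$$
Q=\sqrt{\underline c}\,P/\widehat c,\qquad \Gamma=\underline c\,(P-P^2)/\widehat c^{\,2}+(1-\underline c/\widehat c)I .
$$
These matrices have bounded norms and satisfy $\operatorname{tr}Q=p\sqrt{\underline c}$ and $\operatorname{tr}(Q^2+\Gamma)=p$. Apply concentration of quadratic forms on the sphere, and of Gaussian linear and quadratic forms. Under (C.1), with probability $1-O(1/p)$,
$$
\xi^\top Y/p=\sqrt{\underline c}+O(\tau),\qquad\|Y\|^2/p=1+O(\tau).
$$

The conditional law of $Y$ is invariant under rotations fixing $\xi$. Let $Y_\perp$ be its component orthogonal to $\xi$. With independent $Z_0\sim N(0,1)$ and $\varrho\sim\chi_{p-1}$, set
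$$
\widetilde Z=Z_0\frac\xi{\|\xi\|}+\varrho\frac{Y_\perp}{\|Y_\perp\|},\qquad Y^\circ=\sqrt{\underline c}\,\xi+\sqrt{1-\underline c}\,\widetilde Z .
$$
If $\xi=0$, use any fixed direction in its place. The vector $\widetilde Z$ is standard normal and independent of $\xi$, so the $Y_j^\circ$ are i.i.d. from $G_{\underline c}$.

Compare the components along and orthogonal to $\xi$. Outside an event of probability $O(1/p)$, passing step 2 of the algorithm implies
$$
\|Y-Y^\circ\|^2/p\le C\tau^2.\tag{C.2}
$$

**Step 2: Behaviour of the checks.** Let $\mathbb A$ and $\mathbb A^\circ$ denote averages over the coordinates of $Y$ and $Y^\circ$. We have $m=O(\log p)$. By Lemma A.1, for $k\le2m+5$, the function $\psi_k$ and its first two derivatives are bounded by $C\sqrt p$. Under (C.2), the triangle inequality and Taylor's formula give
$$
\big|(\mathbb A\psi_k^2)^{1/2}-(\mathbb A^\circ\psi_k^2)^{1/2}\big|\le C\log p,\qquad 
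|\mathbb A\psi_k-\mathbb A^\circ\psi_k|\le C\tau\{\mathbb A(\psi_k')^2\}^{1/2}+C\sqrt p\,\tau^2 .
$$
Suppose the first check in step 4 of the algorithm holds. Then, by Lemma A.1, the second bound is $O(p^{-1/2}\log^{7/2}p)$ for $k\le2m+4$.

Put $v_k=\int\psi_k^2\,dG_{\underline c}$. By Bernstein's inequality, with probability $1-O(1/p)$, all $k\le2m+5$ satisfy
$$
|\mathbb A^\circ\psi_k^2-v_k|\le v_k/2+C\log p,\qquad\Big|\mathbb A^\circ\psi_k-\int\psi_k\,dG_{\underline c}\Big|\le C(1+\sqrt{v_k})\tau .
$$

Under $\Phi$, we have $v_k=1$ and $\Psi_k=0$. These bounds then give $\mathbb P_\Phi(\text{accept})=1-O(1/p)$. Hence $\mathcal E(C_n)\le2p^{-\vartheta/2}+O(1/p)$, as required.

Call $G$ *regular* if $\max_{k\le2m+4}|\Psi_k(G)|\le2p^{-1/2}\log^5p$. On the events above, acceptance forces $v_k\le C\log^4p$, and hence forces $G$ to be regular. Therefore $\mathbb P_G(\text{accept})=O(1/p)$ uniformly over the laws that are not regular.

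**Step 3: Laws that are not regular.** By Markov's inequality, $\mathbb P_G(\text{accept}\mid\mathcal G_n)\le\alpha/2$ with probability $1-O(1/p)$. By Chebyshev's inequality, $\mathbb P_G(|T|>\sqrt{2/\alpha}\mid\mathcal G_n)\le\alpha/2$. Together these give conditional coverage at least $1-\alpha$.

**Step 4: Regular laws.** Choose $b'\in(b,1)$ and $\vartheta'$ with $\vartheta<\vartheta'<\theta(b',\underline c)$. Proposition 1 gives
$$
|\widehat G(\omega)e^{\omega^2/2}-1|\le\delta(e^{\omega^2/(2b')}-1),\qquad\delta=Cp^{-\vartheta'/2}\log^5p .
$$
Fix $0<\varepsilon<(\vartheta'-\vartheta)/2$. Work on the event where
$$
a_0\ge a_*,\qquad \sum_{j\in\mathcal L_n}a_j^2\le b',\qquad \max_{j\ge1,\ j\notin\mathcal L_n}a_j^2\le\varepsilon b'a_*^2 .
$$
This event does not depend on $G$, and its probability tends to one.

Let $x_j=a_j^2\omega^2/(2b')$, and suppose $\omega^2\le2\log p/a_*^2$. Since $\delta\le1$ for large $p$, induction on the number of factors gives
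$$
\prod_{j\in\mathcal L_n}\{1+\delta(e^{x_j}-1)\}\le1+\delta\big(e^{\sum_{j\in\mathcal L_n}x_j}-1\big)\le1+\delta(e^{\omega^2/2}-1).
$$
For $j\notin\mathcal L_n$, we have $e^{x_j}-1\le x_jp^\varepsilon$. The product over these indices is at most $1+C\delta p^\varepsilon\omega^2$ for large $p$.

Use $|\prod(1+\zeta_j)-1|\le\prod(1+|\zeta_j|)-1$ to obtain
$$
\big|\mathbb E_G(e^{i\omega T}\mid\mathcal G_n)-e^{-\omega^2/2}\big|\le C\delta p^\varepsilon\omega^2 .
$$
For larger $|\omega|$, both characteristic functions are bounded by $e^{-a_*^2\omega^2/2}$. By (B.3), the conditional law of $T$ is within
$$
C\delta p^\varepsilon\log p+C/p=o(p^{-\vartheta/2})
$$
of $\Phi$ in Kolmogorov distance.

The critical value $z+p^{-\vartheta/2}$ therefore gives coverage at least $1-\alpha$ for large $p$. The other possible critical value, $\sqrt{2/\alpha}$, is eventually larger because $z\le\alpha^{-1/2}$. This proves honesty. ∎

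## D Risk and Share Calculations

### D.1 Proof of Corollary 1

Consider $\gamma(\lambda,\kappa)$, and let $u=\nu/\|\nu\|$. Since $\|\bar x_0\|+\|\bar x_1-\nu\|=O_{\mathbb P}(1)$,
$$
\frac d{\|\nu\|}=(\kappa P_\lambda-I)u+o_{\mathbb P}(1),\qquad\frac{n_0\|\gamma\|^2}{\|\nu\|^2}=\kappa^2u^\top S_0^c(M_\lambda^c)^2u+o_{\mathbb P}(1).
$$
By rotational invariance, $u^\top f(S_0^c)u=\operatorname{tr}f(S_0^c)/p+o_{\mathbb P}(1)$ for bounded $f$. Differentiating (1) gives
$$
\operatorname{tr}\{S_0^c(M_\lambda^c)^2\}/p\to-w'(\lambda)=\frac{w^2}{1-\phi_0w^2}.
$$
Also $P_\lambda^2=P_\lambda-\lambda S_0^c(M_\lambda^c)^2$. Hence, in probability,
$$
\frac{u^\top d}{\|\nu\|}\to\kappa w-1,\qquad 
\frac{pR_n}{r^2\|\nu\|^2}\to\mathcal R(\lambda,\kappa)=1-2\kappa w+\kappa^2\Big\{w+\frac{(\lambda_*-\lambda)w^2}{1-\phi_0w^2}\Big\},\tag{D.1}
$$
and $a_0^2$ has a positive limit.

The part of $d$ orthogonal to $u$ is invariant in law under rotations fixing $u$. Its largest coordinate is therefore $O_{\mathbb P}(\|d\|\sqrt{\log p/p})$. Take $\mathcal L_n=\{j:|u_j|>1/\log p\}$, which has at most $\log^2p$ elements. When $\kappa w<1$, Assumption 2(a) holds with
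$$
b=(1-\kappa w)^2/\mathcal R(\lambda,\kappa).\tag{D.2}
$$
Assumption 2(b) also holds if $u=e_1$.

By (1), $\mathcal R(\lambda,1)=\{(1-w)^2+\lambda_*w^2\}/(1-\phi_0w^2)$, which gives $b(\lambda)$. The derivative of $\mathcal R(\lambda,1)$ with respect to $w$ has the sign of
$$
\lambda_*w-(1-w)(1-\phi_0w)=(\lambda_*-\lambda)w .
$$
Since $w$ decreases in $\lambda$, the minimum is at $\lambda_*$. There $\mathcal R=1-c$ and $b=1-c$, which proves (a).

Part (b) follows from (2), because (1) shows that $c\ge1/2$ exactly when $\lambda_*\le1-\phi_0/2$.

For (c), use $w<1/\phi_0\le1/3$ to obtain
$$
\frac1{b(\lambda)}=\frac{1+\lambda_*w^2/(1-w)^2}{1-\phi_0w^2}\le\frac32\Big(1+\frac{\lambda_*}4\Big)<\phi_0+\frac{\lambda_*}{1-c}=\frac1c .
$$
Thus $b(\lambda)>c$. ∎

### D.2 Proof of Theorem 2

Neither $R_n$ nor $a_1$ depends on $G$, so work under $\Phi$ and condition on $\mathcal G_n$. Let $1-c_n$ be the variance of $\xi_1$ given $y_0$. The number $c_n$ is the first diagonal entry of the uncentred version of $P_{\lambda_n}$, so $c_n\to c$ in probability. Put
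$$
V=\frac{\xi_1-\mathbb E(\xi_1\mid\mathcal G_n,y_0)}{\sqrt{1-c_n}}.
$$
Since $V$ is independent of $y_0$,
$$
\operatorname{Cov}(T,V)^2=\frac{(1-c_n)r^2\|\nu\|^2}{pR_n}=\{1+o_{\mathbb P}(1)\}\frac{R_n^*}{R_n}.
$$
The variables $T$ and $V$ have unit variance, and their covariances with $\xi_1$ are $a_1$ and $\sqrt{1-c_n}$. Cauchy–Schwarz for their parts orthogonal to $\xi_1$ gives
$$
|\operatorname{Cov}(T,V)|\le|a_1|\sqrt{1-c_n}+\sqrt{(1-a_1^2)c_n}.
$$
This proves the inequality.

For $\gamma(\lambda_*,\kappa)$, put $x=\kappa c\in[c,1)$. Equations (D.1) and (D.2) give
$$
\mathcal R=(1-x)^2+x^2\frac{1-c}c,\qquad b=\frac{(1-x)^2}{\mathcal R}.
$$
Thus $\sqrt{b(1-c)}+\sqrt{(1-b)c}=\sqrt{(1-c)/\mathcal R}$, which is the case of equality. As $x$ runs over $[c,1)$, the share $b$ runs over $(0,1-c]$.

Finally, let $c<1/2$. The lower bound decreases in $b$ on $(0,1-c]$, and $\theta(b,c)=1$ exactly when $b\le c$. The smallest ratio is therefore the value at $b=c$, which is $1/\{4c(1-c)\}$. It corresponds to $x=1/2$. ∎
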